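# Optimal Trade-offs between Samples and Rounds for Non-convex Bandit Optimization under the Kurdyka-Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth Kurdyka-Łojasiewicz functions in dimension at most five can be minimized from noisy evaluations at the minimax rate with polylogarithmically many rounds of queries. We show that in every higher dimension this takes polynomially many rounds. A multiscale search algorithm and a matching lower bound give the exact exponent of the trade-off between samples and rounds. The result covers every polynomial round budget in dimensions six and seven, and an explicit polynomial range of budgets in all higher dimensions.

## 1 Introduction

In zeroth-order optimization with bandit feedback, an unknown function is minimized using noisy evaluations alone. When evaluations are clinical trials or field experiments, many can run at once, but their outcomes take time to arrive. An algorithm then spends two resources: samples, and rounds of waiting.

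Yu et al. (2023) studied the first resource for smooth non-convex functions satisfying the Kurdyka-Łojasiewicz (KL) condition with exponent $\alpha\in(\frac12,1)$. Let $\kappa\asymp\epsilon^{1-2\alpha}$ be the effective condition number at accuracy $\epsilon$. For $d\le5$ they proved that the optimal sample complexity is $\widetilde\Theta(\epsilon^{-2}\kappa^{\frac{d(d+3)}{2(d+5)}})$, using a search algorithm that needs only polylogarithmically many rounds. For $d\ge6$ their bounds separate. The search uses about $\epsilon^{-2}\kappa^{(d-1)/2}$ samples, a gradient method uses about $\epsilon^{-2}\kappa^3$, and the lower bound stays at $\epsilon^{-2}\kappa^2$. We ask: *what changes above dimension five, and how much adaptivity does it take to improve on the search algorithm?*

We show that from dimension six onward, the sample complexity depends polynomially on the number of rounds $R$. Up to a factor $\kappa^{o(1)}$, it equals
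$$\epsilon^{-2}\max\Big\{\kappa^2,\ \frac{\kappa^{(d-1)/2}}{R^{\,d-2}}\Big\}.$$
This holds for every polynomial $R$ when $d\in\{6,7\}$, and for $R$ up to approximately $\kappa^{1/5}$ in every higher dimension. In particular, the minimax rate takes $\kappa^{1/8+o(1)}$ rounds in dimension six and $\kappa^{1/5+o(1)}$ rounds in dimension seven.

We also show that the trade-off disappears on any known o-minimal family, the setting of Kurdyka (1998). There, logarithmically many rounds and $\widetilde O(\epsilon^{-2}\kappa^2)$ samples suffice in every dimension.

**Related works on batched bandits.** For finitely many arms (Perchet et al., 2016; Gao et al., 2019) and for Lipschitz rewards (Feng et al., 2022), $O(\log\log T)$ batches give the minimax regret up to logarithmic factors. In contrast, the problem studied here needs polynomially many batches in fixed dimension.

**Related works on local search and stationary points.** Several of our ingredients come from noiseless problems. The random warm start is due to Aldous (1983), and search by separators to Llewellyn et al. (1989). Vavasis (1993), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2023) developed hidden-path lower bounds and trapping for smooth functions. Zhou et al. (2025) studied stationary points with constantly or logarithmically many rounds.

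Two works are closest in technique. Brânzei and Li (2022) proved that local search on the grid $[n]^d$, $d\geq5$, with $R=n^a$ rounds and $0<a<d/2$ has complexity $\Theta(n^{d-1}R^{-(d-2)/d})$. We borrow their ideas of stepping across cube boundaries after a warm start, and of hiding a random walk whose step length matches the batch size. Ou et al. (2027) studied fully adaptive search with exact gradients in fixed dimension. From them we take the pattern of sampling, descending briefly, and then searching a small sublevel set. They also sample at several scales.

Noise adds two difficulties. An evaluation's cost depends on its accuracy, and the accuracy needed to certify a step is too expensive to use on a whole cube boundary. In the lower bound, information about the hidden path accumulates gradually, so there is no first query that discovers it.

## 2 Optimal Batched Optimization under Kurdyka-Łojasiewicz Conditions

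We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $Q(x,r)=\{y:\|y-x\|\le r\}$. For a differentiable $f:\mathbb R^d\to\mathbb R$, let $f^*=\inf f$ and $\mathcal X=\{x:f(x)\le f(0)\}$. Following Yu et al. (2023), the class $\mathcal F=\mathcal F(\alpha,C_1,C_2)$ is defined by two conditions.

**(A1)** $|\nabla f(x)|\ge C_1(f(x)-f^*)^\alpha$ for all $x\in\mathcal X$.

**(A2)** $f(x')\le f(x)+\nabla f(x)\cdot(x'-x)+C_2|x'-x|^2$ for all $x,x'\in\mathcal X$.

A sample at $x$ returns $f(x)$ plus independent, centered, 1-sub-Gaussian noise. In each *round*, a randomized algorithm chooses a batch of points and then sees their samples. Both the batch and its size may depend on earlier rounds. The *error* of an algorithm with output $\hat x$ is $\sup_{f\in\mathcal F}\mathbb E[f(\hat x)-f^*]$.

Let $T^*(\epsilon,R)$ be the least total number of samples with which error $\epsilon$ is achievable in at most $R$ rounds under standard Gaussian noise. We fix $d,\alpha,C_1,C_2$ and let $\epsilon\to0$. Define
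$$\kappa=\frac{C_2}{C_1^2}\,\epsilon^{1-2\alpha},\qquad \theta_d(\rho)=\max\Big\{2,\ \frac{d-1}2-(d-2)\rho\Big\},$$
$$\rho_d=\min\Big\{\frac{d-5}{2(d-2)},\ \frac{(d-1)^2}{(d-2)(5d+1)}\Big\}.$$
Thus $\epsilon^{-2}\kappa^2=\Theta(\epsilon^{-4\alpha})$. Also $\rho_6=\frac18$, $\rho_7=\frac15$, and $0.198<\rho_d<0.2$ for $d\ge8$.

**Theorem 1.** *Let $d\ge6$ and $\rho>0$. If $d\le7$ or $\rho\le\rho_d$, then*
$$T^*(\epsilon,\kappa^\rho)=\epsilon^{-2}\kappa^{\theta_d(\rho)+o(1)}.$$

The upper bound comes from the following result, proved in Section 3.

**Theorem 2.** *For $d\ge6$, $0<\rho\le\rho_d$ and $\nu>0$, there is an algorithm with error at most $\epsilon$ that uses $O(\kappa^{\rho+\nu})$ rounds and $O(\epsilon^{-2}\kappa^{\theta_d(\rho)+\nu})$ samples.*

The lower bound, proved in Section 4, has no logarithmic loss.

**Theorem 3.** *For every $d\ge4$ there is $c_d>0$ such that, for all integers $1\le R\le c_d\sqrt\kappa$,*
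$$T^*(\epsilon,R)\ge c_d\,\epsilon^{-2}\kappa^{(d-1)/2}R^{-(d-2)}.$$

Yu et al. (2023, Theorem 3 and Remark 2.2) proved that $\Omega(\epsilon^{-2}\kappa^2)$ samples are necessary for $d\ge5$ under Gaussian noise, with any number of rounds. Together with Theorem 3, this gives the lower bound in Theorem 1. For the upper bound, apply Theorem 2 with $\min\{\rho,\rho_d\}-2\nu$ in place of $\rho$ and let $\nu\to0$.

**Remark 2.1.** *Five is the last dimension in which the minimax rate is attainable with subpolynomially many rounds. For $d\ge6$, Theorems 2 and 3 show that coming within a factor $\kappa^{o(1)}$ of it takes at least $\kappa^{\rho_d-o(1)}$ rounds. Theorem 3 also shows that the bound $\widetilde O(\epsilon^{-2}\kappa^{(d-1)/2})$ of Yu et al. (2023, Remark 3.2) is optimal for polylogarithmically many rounds, up to logarithmic factors, for all $d\geq6$.*

**Remark 2.2.** *For $d\ge8$ and $\rho>\rho_d$ we do not determine the complexity, and we do not claim that the formula remains valid.*

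The trade-off requires a rich class of objectives, as the next result shows. Recall that the pseudo-dimension of a function class is the VC dimension of its subgraphs.

**Theorem 4.** *Let $\mathcal G\subseteq\mathcal F$ be a known class such that $\{f-f(0):f\in\mathcal G\}$ has pseudo-dimension at most $p$, where $p\geq1$. In every dimension, error $\epsilon$ over $\mathcal G$ is achievable with $O(p\log\frac1\epsilon)$ rounds and $O(p\,\epsilon^{-4\alpha}\log^2\frac p\epsilon)$ samples.*

**Remark 2.3.** *Families definable in an o-minimal structure have finite pseudo-dimension (van den Dries, 1998, Chapter 5). The hard instances of Yu et al. (2023) form a definable family in the real exponential field, which is o-minimal (Wilkie, 1996). Hence the worst exponent over such families is exactly $4\alpha$ for all $d\ge5$. Theorem 4 makes no claim about running time.*

## 3 Proofs for Batched Optimization under Kurdyka-Łojasiewicz Conditions

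### 3.1 Descent Problems and a First Example

Call $G$ *$A$-semiconcave* if $G-A|\cdot|^2$ is concave. The *slope* of $G$ at $y$ is $\limsup_{z\to y}(G(y)-G(z))/|z-y|$.

**Definition 1.** *A pair $(G,x_0)$ is a descent problem of height $H\geq1$ if $G:\mathbb R^d\to\mathbb R$ is 1-semiconcave and has slope at least 1 at $x_0$ and at every $y$ with $G(x_0)-8H\le G(y)<G(x_0)$. A solution is a point $y$ with $G(y)\le G(x_0)-H$.*

We access $G$ through an oracle that returns $G(y)$ within a requested accuracy $\eta$, at *cost* $\eta^{-2}$. Its errors may depend arbitrarily on the past and on the current queries. A difference of two values can then be estimated within $\eta$ at cost $8\eta^{-2}$. In Section 3.3, one unit of cost will correspond to $\widetilde O(\epsilon^{-2}\kappa^2)$ samples, and $H$ will be $O(\kappa)$.

The following elementary facts are proved in Appendix A.

**Proposition 1.** *If $f\in\mathcal F$, then $\min\{f,f(0)\}$ is $C_2$-semiconcave on $\mathbb R^d$.*

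**Proposition 2.** *Let $G$ be 2-semiconcave.*

*(i) If $z$ lies in an axis-parallel cube of any dimension and side at most $w$, then some vertex $v$ of that cube has $G(v)\le G(z)+dw^2$.*

*(ii) For any $v$, the inequality $G\le G(v)+dw^2$ holds on at least half the volume of $Q(v,w/2)$.*

*(iii) If $(G,x_0)$ is a descent problem of height $H$, then some $z\in Q(x_0,4H)$ has $G(z)\le G(x_0)-2H$.*

We first describe the algorithm informally for $d=6$. At accuracy $H$, space is resolved into cells of side $\sqrt H$, and each costs $H^{-2}$ to test. The relevant region has $H^3$ cells. For unit cost we can test $H^2$ of them at random, after which only about $H$ cells are lower than the best one found.

Once we have descended below that level, we take $H^{1/8}$ steps. Each step moves to a low point on the boundary of a cube of radius $r=H^{7/8}$. Testing this boundary at accuracy $H$ costs $H^{-1/8}$. Certifying progress needs the finer accuracy $r$, but only in the low cells. If these are spread evenly along the way, each boundary meets $\sqrt H$ of them, and refining them is cheap.

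For $d=7$ and $r=H^{4/5}$, the same calculation gives unit refinement cost per step, which is too much. We therefore repeat the random sampling at every spatial scale. After each sampling we take a few long steps, to get below the newly sampled level, before returning to short ones.

### 3.2 Probing, Scanning and Trapping

Fix $\delta\in(0,\frac12)$ and assume $H>H_0$, where $H_0=H_0(d,\delta)$ is sufficiently large. Put
$$c=H^{-\delta},\qquad \Delta=cH,\qquad\lambda=\frac{d+3}2 .$$
We write $a\lesssim b$ if $a\le H^{K\delta}b$ for some $K$ depending only on $d$. This absorbs constants, logarithms of $H$, and fixed powers of $1/c$.

Define the *gain* of a move from $x$ to $y$ by
$$\Gamma(x,y)=G(x)-G(y)-c\|x-y\|.$$
Penalizing distance in this way is the device behind the dominant points of Yu et al. (2023) and the unreachable points of Hollender and Zampetakis (2023). The triangle inequality gives
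$$\Gamma(x,z)\ge\Gamma(x,y)+\Gamma(y,z).\tag{1}$$

---

**Algorithm 1**

**procedure** Probe$(x,L,V,\zeta)$

1. Draw $\lceil(2L)^d/V\rceil$ independent uniform points $y\in Q(x,L)$.
2. Estimate each $\Gamma(x,y)$ within $\Delta$. Discard $y$ if its estimate is below $-\Delta$.
3. Estimate each remaining $\Gamma(x,y)$ within $\zeta$.
4. If some new estimate is at least $\zeta$, return the point with the largest one. Otherwise return $x$.

**procedure** Scan$(x,r)$

1. Draw $s$ uniformly from $[r/2,r]$. Let $w_k=2^{1-k}r$ and $h_k=dw_k^2$. Divide each face of $Q(x,s)$ into $2^{k(d-1)}$ congruent cubes, called *$k$-cells*.
2. For $k$ from the first index with $h_k\le\Delta$ to the first index with $h_k\le cr$:
   - In the first pass, examine all $k$-cells. In later passes, examine those inside a kept $(k-1)$-cell.
   - Estimate $G(v)-G(x)$ within $h_k$ at each vertex $v$ of each examined cell.
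   - Keep a cell if one of its estimates is at most $2h_k$.
3. If a vertex has estimate at most $-3cr$ in the last pass, return it. Otherwise report the *trap* $Q(x,s)$.

---

**Proposition 3.** *The output $x'$ of Probe satisfies $\Gamma(x,x')\ge0$ and*
$$\operatorname{Vol}\{y\in Q(x,L):\Gamma(x',y)>2\zeta\}\le\xi V,$$
*where the random variable $\xi$ satisfies $\mathbb P(\xi>t)\le e^{-t}$ conditionally on the past.*

*Proof.* Let $M$ be the largest true gain among the sampled points. Discarded points have negative gain, so $\Gamma(x,x')\ge\max\{0,M-2\zeta\}$. By (1), the displayed set lies in $\{y\in Q(x,L):\Gamma(x,y)>M\}$. Define $\xi V$ as the volume of the latter set. If $\xi>t$, then every sample missed the upper $tV/(2L)^d$ quantile of $\Gamma(x,\cdot)$. This has probability at most $e^{-t}$. ∎

**Proposition 4.** *Let $\sqrt H\le r\le H$ and $S_h=\{y\in Q(x,2r):G(y)\le G(x)+4h\}$. In $O(\log H)$ rounds, Scan either returns $v$ with $\Gamma(x,v)\ge cr$, or reports a trap with $G>G(x)-5cr$ on $\partial Q(x,s)$. Its expected cost is*
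$$\lesssim\ r^{d-1}H^{-\lambda}+\sup_{cr/4\le h\le\Delta}\frac{\operatorname{Vol}(S_h)}{r\,h^{\lambda}}.\tag{2}$$

*Proof.* A returned vertex has $G(v)\le G(x)-2cr$ and $\|v-x\|\le r$, so its gain is at least $cr$. Suppose that $G(z)\le G(x)-5cr$ for some $z\in\partial Q(x,s)$. By Proposition 2(i), the cells containing $z$ are kept in every pass. In the last pass, one of their vertices has estimate at most $-3cr$, so no trap is reported.

The first pass has $h_k\in(\Delta/4,\Delta]$ and costs $O(r^{d-1}\Delta^{-\lambda})$. A kept $k$-cell has a vertex $v$ with $G(v)\le G(x)+3h_k$. By Proposition 2(ii), half of $Q(v,w_k/2)$ lies in $S_{h_k}$. These cubes, one for each kept cell, have bounded overlap, because the cells have side at least $w_k/2$.

All of these cubes lie in the shell $\{y:\big|\|y-x\|-s\big|\le w_k/2\}$. A fixed point belongs to this shell with probability at most $2w_k/r$. The expected number of kept $k$-cells is therefore $O(\operatorname{Vol}(S_{h_k})/(rw_k^{d-1}))$. Each contributes $O(h_k^{-2})$ to the cost of the next pass. Summing over passes gives (2). ∎

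A trap contains a solution, and finding it takes about one scan and one smaller descent. The proof is in Appendix B.

**Proposition 5.** *Let $(G,x_0)$ be a descent problem of height $H$. Suppose that $x=x_0$ or $G(x_0)-2H<G(x)<G(x_0)$, and that Scan$(x,r)$ reports a trap, where $\sqrt H\le r\le H$. Then a solution in $Q(x,r)$ can be found by:*

- *solving at most one descent problem of height $160\Delta$, whose oracle is simulated with a constant factor overhead in cost;*
- *spending a further $O(\log H)$ rounds and expected cost $\lesssim r^{d-1}H^{-\lambda}$.*

### 3.3 Proof of Achievability Theorems

Fix $d\ge6$ and $0<\rho\le\rho_d$. Then $\theta:=\frac{d-1}2-(d-2)\rho\geq2$, so $\theta=\theta_d(\rho)$. Let $B=H^{\theta-2}$ and $J=\lfloor\rho\log_2H\rfloor$. For $0\le j\le J$, define
$$r_j=H^{1-\rho}\,(2^{-j}H^\rho)^{1/(d-1)},\qquad V_j=2^{-\lambda j}H^{d-2}/B .$$
Then $H^{1-\rho}\le r_j\le2^{-j}H$. We will use the following relations:
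$$r_j^{d-1}H^{-\lambda}=2^{-j}B,\qquad V_j\,r_j^{-\lambda-1}\le2^{-j}B,\tag{3}$$
$$2^{\lambda j}r_j^{-2}\le2^{-j}B,\qquad V_j\le(2^{-j}H)^d.\tag{4}$$

The equality in (3) follows by substitution. At $j=0$, the inequality in (3) is equivalent to $(5d+1)(d-2)\rho\le(d-1)^2$. Increasing $j$ by one multiplies its left side by $2^{-\lambda+(\lambda+1)/(d-1)}\le\frac12$, so it holds for all $j$.

Both parts of (4) follow from $2^j\le H^\rho$, $r_j\geq H^{1-\rho}$ and $(\lambda+3)\rho\le\theta$. The last inequality says $(3d+5)\rho\le d-1$. It holds because $(d-1)(3d+5)\le(d-2)(5d+1)$ for $d\ge6$.

For each level $i\in\{1,\dots,J\}$, the algorithm stores the center $z_i$ of its latest probe and a clock $q_i$. The clock records the gain certified since that probe.

---

**Algorithm 2** Descend$(G,x_0,H)$

If $H\le H_0$, divide $Q(x_0,4H)$ into cubes of side $w$ with $dw^2\le H/2$. Evaluate all vertices within $H/4$ and return the lowest.

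Otherwise run the steps below. After every update of $x$, apply the **stopping test**: estimate $G(x)-G(x_0)$ within $H/2$, and return $x$ if the estimate is at most $-3H/2$.

1. Set $x\leftarrow\text{Probe}(x_0,3H/c,V_0,\Delta)$.
2. Set $x\leftarrow\text{Descend}(G,x,20\Delta)$.
3. Repeat:
   - **Probe of level $i$.** If for some $i$ the center $z_i$ is undefined or $\|x-z_i\|>2^{-i}H$, set $z_i\leftarrow x$, $q_i\leftarrow0$, and $x\leftarrow\text{Probe}(x,3\cdot2^{-i}H,V_i,r_i)$.
   - **Scan of level $j$.** Otherwise let $j\in\{0,\dots,J\}$ be the largest index such that $q_i\ge9\cdot2^{j-i}r_j$ for all $1\le i\le j$. Run Scan$(x,r_j)$. If it returns $v$, set $x\leftarrow v$ and add $cr_j$ to every clock. If it reports a trap, return the point given by Proposition 5, using Descend for the smaller problem.

---

**Proposition 6.** *There is $K=K(d)$ such that, on every descent problem of height $H$, Descend returns a solution in $Q(x_0,4H^{1+\delta})$. It uses $O(H^{\rho+K\delta})$ rounds, has expected cost $O(H^{\theta-2+K\delta})$, and only requests accuracies $\eta\le H$.*

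*Proof.* For $H\le H_0$, parts (i) and (iii) of Proposition 2 give a solution in one round at constant cost. For larger $H$ we use induction, noting that $160\Delta\le H/2$.

*Correctness.* A point returned by the stopping test is a solution. If the test does not stop the run, then $G(x)>G(x_0)-2H$. Hence Step 2 is applied to a valid descent problem. Since $c\Delta^\delta=H^{-\delta^2}$, its move has gain at least
$$20\Delta-4c(20\Delta)^{1+\delta}\ge10\Delta .$$
Moves made by Probe and Scan have nonnegative gain. So Proposition 5 applies to any reported trap. Moreover, as long as the run continues, the moves made so far have total length at most $2H/c$. The last move either is Step 1 or has length at most $2H$, which gives the stated location of the output.

*Number of operations.* Successive centers $z_i$ are more than $2^{-i}H$ apart. Thus there are at most $1+2^{i+1}/c\lesssim2^i$ probes of level $i$.

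We claim that there are $\lesssim2^j$ scans of level $j$. For $j=J$, this holds because each successful scan lowers $G$ by at least $cH^{1-\rho}$. A scan of level $j<J$ occurs only if level $j+1$ is not allowed. In that case $q_i<18\cdot2^{j-i}r_j$ for some $1\le i\le j+1$, and we charge the scan to this $i$.

A successful scan raises $q_i$ by $cr_j$, and an unsuccessful one ends the loop. So at most $1+18\cdot2^{j-i}/c$ scans of level $j$ are charged to $i$ per probe of level $i$. Summing over the probes and over $i$ proves the claim. Apart from recursive calls, the run therefore takes $\lesssim2^J\le H^\rho$ rounds.

*Volume bounds.* At any time in Step 3, let $\xi$ be the largest of the variables from Proposition 3 for the probes made so far in this call. Since Step 2 gained at least $10\Delta$, inequality (1) and the guarantee of Step 1 give
$$\operatorname{Vol}\{y\in Q(x,3H):\Gamma(x,y)\ge-7\Delta\}\le\xi V_0.\tag{5}$$

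Consider a scan of level $j$ and a height $h\in[cr_j/4,\Delta]$. Let $i$ be the largest index in $\{1,\dots,j\}$ with $h\le2^{j-i}r_j$, and let $i=0$ if there is none. We claim that
$$\operatorname{Vol}(S_h)\le\xi V_i\qquad\text{and}\qquad h\ge\tfrac c4\,2^{j-i}r_j.\tag{6}$$
The second inequality is immediate if $i=j$, and follows from the maximality of $i$ otherwise.

For the first, note that every $y\in S_h$ has $\Gamma(x,y)\ge-4h-2cr_j$. If $i=0$, apply (5). If $i\ge1$, let $x'$ be the output of the latest probe of level $i$. By (1), $\Gamma(x',x)\ge q_i$, and so
$$\Gamma(x',y)\ge q_i-4h-2cr_j\ge3\cdot2^{j-i}r_j>2r_i .$$
Also $\|y-z_i\|\le2^{-i}H+2r_j\le3\cdot2^{-i}H$. Proposition 3 now gives (6).

*Cost of one operation.* All expectations in this part are conditional on the past. By (6) and (3),
$$\frac{\operatorname{Vol}(S_h)}{r_jh^\lambda}\lesssim\xi V_i2^{-\lambda(j-i)}r_j^{-\lambda-1}=\xi V_jr_j^{-\lambda-1}\le\xi\,2^{-j}B .$$
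By (2) and (3), a scan of level $j$ therefore has expected cost $\lesssim(1+\xi)2^{-j}B$.

By (4), a probe of level $i$ draws at most $2(6\cdot2^{-i}H)^d/V_i$ points. Its first stage costs $\lesssim2^{-(d-\lambda)i}B\le2^{-i}B$. The surviving points have gain at least $-2\Delta$. By (5), their expected number is at most $2\xi V_0/V_i=2\xi\,2^{\lambda i}$. By (4), the second stage has expected cost $\lesssim\xi\,2^{-i}B$. Each stopping test costs $O(H^{-2})$, which is negligible.

*Total cost.* The number of probes is polynomial in $H$, so the final value of $\xi$ has expectation $O(\log H)$. Every run has $\lesssim2^j$ operations of level $j$. Hence Step 3 has expected cost $\lesssim B$. Step 1 and the nonrecursive part of Proposition 5 also cost $\lesssim B$.

The worst-case expected cost $W$ thus satisfies
$$W(H)\le H^{\theta-2+K\delta}+W(20H^{1-\delta})+O(1)\cdot W(160H^{1-\delta}).$$
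Since $\theta-2+K\delta>0$, induction gives $W(H)=O(H^{\theta-2+K\delta})$ when $H_0$ is large. The number of rounds obeys the same recurrence with $\rho$ in place of $\theta-2$. ∎

*Proof of Theorem 2.* By Yu et al. (2023, Proposition 3), every $f\in\mathcal F$ has $f(0)-f^*\le a_0:=(4C_2/C_1^2)^{1/(2\alpha-1)}$. For $a\in[\epsilon/2,a_0]$, set
$$\sigma=\frac{C_1}8\Big(\frac a2\Big)^\alpha,\qquad G_a(y)=\frac{C_2}{\sigma^2}\min\Big\{f\Big(\frac{\sigma y}{C_2}\Big)-f(0),\,0\Big\},\qquad H=\frac{C_2a}{32\sigma^2}.$$
Then $1\le H=O(\kappa)$. We identify points with their rescaled images. By Proposition 1, $G_a$ is 1-semiconcave. By (A1), its slope is at least 1 at every point of $\mathcal X$ where $f-f^*\ge a/2$.

For $\eta\le H$, averaging $O(\eta^{-2}\epsilon^{-2}\kappa^2\log\frac1\epsilon)$ samples estimates $G_a(y)$ within $\eta$. The failure probability can be made any fixed power of $\epsilon$. We make polynomially many oracle calls, so except with probability $\epsilon/(8a_0)$ the run coincides with one that uses a valid oracle.

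Suppose we hold $x\in\mathcal X$ with $f(x)-f^*\le a$. A *phase* runs Descend$(G_a,x,H)$ a total of $O(\log\frac1\epsilon)$ times. Each run is aborted before it exceeds the round bound or twice the cost bound of Proposition 6. For each output $y$, we estimate $G_a(y)-G_a(x)$ within $H/4$. If some estimate is at most $-3H/4$, we move to that output. Such a move lowers $f$ by at least $a/64$.

If $f(x)-f^*\ge3a/4$, then $(G_a,x)$ is a descent problem of height $H$. By Markov's inequality, each run then yields an accepted point with conditional probability at least $\frac12$. In either case, with high probability the gap after the phase is at most $63a/64$.

Starting from $x=0$ and $a=a_0$, we reach gap at most $\epsilon/2$ in $O(\log\frac1\epsilon)$ phases. The total failure probability is at most $\epsilon/(4a_0)$.

Finally, as in Yu et al. (2023), we guard against large values on the failure event. We sample $f(x)$ and $f(0)$ each $m=\lceil16\epsilon^{-2}\rceil$ times and output the point with the lower average. The expected excess over $\min\{f(x),f(0)\}$ is at most $\sup_{t\geq0} te^{-mt^2/4}\le\epsilon/4$. The total error is at most $\epsilon/2+\epsilon/4+\epsilon/4$. Choosing $K\delta<\nu$ gives the stated bounds. ∎

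*Proof of Theorem 4.* We use the halving method from exact learning (Littlestone, 1988; Hegedűs, 1995). Let $G=G_{\epsilon/2}$. Its values lie in $[-D,0]$ for a known integer $D$ polynomial in $1/\epsilon$. Let $\mathbb L=d^{-1}\mathbb Z^d\cap Q(0,16(D+1))$. Call two points of $\mathbb L$ neighbors if their distance in $\|\cdot\|$ is at most 16.

By the Sauer–Shelah lemma, the restriction of $\lfloor G\rfloor$ to $\mathbb L$ takes only $\epsilon^{-O(p)}$ patterns as $f$ ranges over $\mathcal G$. In each round, let $M$ be the pointwise lower median of the surviving patterns, so $M(0)=0$. Starting from $0$, move to a neighbor where $M$ is lower by at least 3 for as long as possible. This uses no samples and ends at a point $x$ after at most $D/3$ moves.

Evaluate $G$ within $\frac14$ at $x$ and its neighbors. Delete every pattern that differs from one of these estimates by more than $\frac54$. The true pattern survives. If $M$ itself differs from an estimate by more than $\frac54$, then at least half of the patterns are deleted. This can happen only $O(p\log\frac1\epsilon)$ times.

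Otherwise $|G-M|\le\frac32$ at all these points, and we stop. Then $x=0$ or $G(x)<0$, and every neighbor $y$ has $G(y)\ge G(x)-5$. Suppose the gap at $x$ exceeded $\epsilon/2$. For small $\epsilon$, the pair $(G,x)$ would be a descent problem of height 4. Parts (iii) and (i) of Proposition 2 would then give a neighbor with $G(y)\le G(x)-7$, a contradiction.

Each round has cost $O(1)$. Implementing the oracle and the final comparison as above completes the proof. ∎

## 4 Lower Bounds for Batched Optimization Under KL Conditions

We prove Theorem 3 by placing the minimizer in a valley that follows a random walk. In this section, implied constants depend only on $d$.

Let $n=c_0\sqrt\kappa$ for a small constant $c_0$, and let $\ell=n/(16R)$. By taking $c_d$ small, we may assume that $\ell$ exceeds any fixed constant. Let $Z_1,Z_2,\dots$ be independent and uniform on $[-1,1]^{d-1}$. Fix smooth nondecreasing functions $\psi$ and $\chi$ such that:

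- $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$;
- $\chi(v)=v$ for $v\le\frac32$ and $\chi(v)=2$ for $v\ge4$.

For $(t,y)\in\mathbb R\times\mathbb R^{d-1}$, define
$$\gamma(t)=\ell\sum_{k\ge1}Z_k\,\psi(t/\ell-k+1),\qquad u(t,y)=(1-t/n)^2+|y-\gamma(t)|^2 .$$
The hard instance is $f(x)=16\epsilon\,\chi(u(x/b))$, with $b=b_0\sqrt{\epsilon/C_2}$. It has $f^*=0$.

We check that $f\in\mathcal F$. Both $|\gamma'|$ and $|\gamma''|$ are $O(1)$, so $\chi\circ u$ has Hessian $O(1)$. Hence (A2) holds for a large constant $b_0$. Next,
$$\nabla_yu=2(y-\gamma(t)),\qquad\partial_tu+\gamma'(t)\cdot\nabla_yu=-\frac2n\Big(1-\frac tn\Big),$$
so $u=O(n^2|\nabla u|^2)$. The set $\mathcal X$ corresponds to $\{u\le1\}$. On this set, if $c_0$ is small enough,
$$|\nabla f|^2=\Omega(C_2\epsilon u/n^2)=\Omega(c_0^{-2}C_1^2\epsilon^{2\alpha}u)\ge C_1^2(16\epsilon u)^{2\alpha}.$$
This is (A1).

From now on we measure points in units of $b$. Outside the tube $\mathcal V=\{|y-\gamma(t)|<2\}$, the function equals $32\epsilon$. For a fixed point $x=(t,y)$, let
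$$\pi_k(x)=\mathbb 1\{t>k\ell\}\;\mathbb P(x\in\mathcal V\mid Z_1,\dots,Z_k).$$
This is a nonnegative supermartingale in $k$, because
$$\mathbb E[\pi_{k+1}(x)\mid Z_1,\dots,Z_k]=\pi_k(x)\,\mathbb 1\{t>(k+1)\ell\}=:\bar\pi_k(x).\tag{7}$$
A sum of $a$ of the vectors $Z_i$ has density $O(a^{-(d-1)/2})$. Thus $\pi_k(x)=O(\ell^{1-d}a^{-(d-1)/2})$ whenever $t>(k+a)\ell$ for an integer $a\ge1$. Since $d\ge4$, for every $x$ and $Z$ we have
$$\sum_{k\geq1}\bar\pi_k(x)=O(\ell^{1-d}).\tag{8}$$

Fix an algorithm with $R$ rounds, $T$ samples and error at most $\epsilon$. Say that it *succeeds* if $u(\hat x)<\frac14$. By Markov's inequality, this has probability at least $\frac34$. A successful output lies in $\mathcal V$ and has first coordinate greater than $8R\ell$.

Let $X_m$ be the multiset of points queried in rounds $1,\dots,m$, and put $X_{R+1}=X_R$. Let $\beta=2^{-14}$ and define
$$\Lambda_k(m)=\epsilon^2\sum_{x\in X_m}\pi_k(x).$$
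Let $\tau_k$ be the first $m\le R$ with $\Lambda_k(m)\ge\beta$, or $R+1$ if there is none. Informally, $\tau_k$ is the first round in which the algorithm can learn about the valley beyond segment $k$. Also let
$$F_k=\epsilon^2\sum_{x\in X_{\tau_k}}\bar\pi_k(x).$$

Call $k$ *skipped* in either of the following cases:

- $\tau_k\le R$, and $\tau_{k'}\le\tau_k$ for some $k'>k$;
- $\tau_k=R+1$, and the algorithm succeeds.

**Proposition 7.** *For $1\le k\le4R$, we have $\mathbb P(k\text{ is skipped and }F_k\le\beta/8)\le\frac14$.*

*Proof.* Let $\mathcal O_k$ consist of the algorithm's random seed, the queries in $X_{\tau_k}$, and the answers from rounds strictly before $\tau_k$. The event in question is determined by $(Z,\mathcal O_k)$.

Let $f_k$ equal $f$ where $t\le k\ell$, and $32\epsilon$ elsewhere. Let $\mathbb P_k$ be the law under which $Z$ has its original distribution but the samples come from $f_k$. Both $f_k$ and $\pi_k$ depend only on $Z_{\le k}$. Hence under $\mathbb P_k$, the pair $(Z_{\le k},\mathcal O_k)$ is independent of $Z_{>k}$.

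We have $|f-f_k|\le32\epsilon$, and the difference vanishes outside $\mathcal V\cap\{t>k\ell\}$. For the laws of $(Z,\mathcal O_k)$, the chain rule for relative entropy and the independence above give
$$D(\mathbb P_k\,\|\,\mathbb P)=\frac12\,\mathbb E_k\sum_{x\in X_{\tau_k-1}}(f(x)-f_k(x))^2\le512\,\mathbb E_k\Lambda_k(\tau_k-1)\le512\beta .$$
By Pinsker's inequality, the total variation distance is at most $\frac18$.

It remains to bound the probability of the event under $\mathbb P_k$ by $\frac18$. Condition on $(Z_{\le k},\mathcal O_k)$, and assume $F_k\le\beta/8$.

If $\tau_k\le R$, then by (7) the sequence $(\Lambda_{k'}(\tau_k))_{k'>k}$ is a nonnegative supermartingale whose first term has mean $F_k$. The index $k$ is skipped only if this sequence reaches $\beta$. By the maximal inequality, this has probability at most $F_k/\beta\le\frac18$.

If $\tau_k=R+1$, then $\hat x$ is fixed by the conditioning. It is successful with probability at most $\bar\pi_k(\hat x)=O(\ell^{1-d})\le\frac18$. ∎

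When the algorithm succeeds, the indices that are not skipped have distinct values $\tau_k\in\{1,\dots,R\}$. So at least $3R$ of the indices $1,\dots,4R$ are skipped, and the expected number of skipped indices is at least $9R/4$.

On the other hand, (8) gives $\sum_kF_k=O(\epsilon^2T\ell^{1-d})$ on every run. Hence only $O(\epsilon^2T\ell^{1-d})$ indices have $F_k>\beta/8$. By Proposition 7,
$$\frac94R\le R+O(\epsilon^2T\ell^{1-d}).$$
Therefore $T=\Omega(\epsilon^{-2}R\,\ell^{d-1})=\Omega(\epsilon^{-2}\kappa^{(d-1)/2}R^{-(d-2)})$, which proves Theorem 3. ∎

## A Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $g=\min\{f,f(0)\}$. It suffices to find, for each $x$, a vector $v$ such that
$$g(y)\le P(y):=g(x)+v\cdot(y-x)+C_2|y-x|^2\quad\text{for all }y.$$
If $f(x)\ge f(0)$, take $v=0$. Otherwise take $v=\nabla f(x)$, and let $U=\{P<f(0)\}$. This is an open ball containing $x$. By (A2), $f\le P<f(0)$ on $U\cap\mathcal X$. So $U\cap\mathcal X$ is nonempty, open and closed in $U$, and hence equals $U$. Thus $g\le P$ on $U$. Outside $U$ we have $g\le f(0)\le P$. ∎

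*Proof of Proposition 2.* For (i), let $v$ be a random vertex with independent coordinates and mean $z$. Jensen's inequality gives $\mathbb EG(v)\le G(z)+2\mathbb E|v-z|^2\le G(z)+dw^2/2$.

For (ii), apply $G(v+e)+G(v-e)\le2G(v)+4|e|^2$ to each $e\in Q(0,w/2)$.

For (iii), let $z$ minimize $G(y)+\frac12|y-x_0|$ over $|y-x_0|\le4H$. If $z$ is on the boundary, then $G(z)\le G(x_0)-2H$. Otherwise the slope of $G$ at $z$ is at most $\frac12$. Then $z\ne x_0$, so $G(z)<G(x_0)$, and Definition 1 forces $G(z)<G(x_0)-8H$. ∎

## B Proof of Proposition 5

*Confinement.* Let $Q(x,s)$ be the trap and let $\phi(y)=20c|y-x|^2/r$. Define
$$\widetilde G(y)=\begin{cases}\min\{G(y)+\phi(y),\,G(x)\},&y\in Q(x,s),\\ G(x),&\text{otherwise.}\end{cases}$$
Two calls to the oracle for $G$ evaluate $\widetilde G$ with the same accuracy.

On $\partial Q(x,s)$ we have $\phi\ge5cr$, so $G+\phi>G(x)$ there by Proposition 4. Thus $\widetilde G$ is constant near this boundary. It is therefore locally, and hence globally, 2-semiconcave. Any $y$ with $\widetilde G(y)<G(x)$ lies in the interior of the trap and satisfies $G(y)\le\widetilde G(y)$.

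On the trap, $\phi\le H$ and $|\nabla\phi|\le\frac12$. Definition 1 therefore gives:
$$\widetilde G\text{ has slope at least }\tfrac12\text{ at }x\text{ and wherever }G(x_0)-7H\le\widetilde G<G(x).\tag{9}$$

*Reaching a small sublevel set.* Let $V=rH^{(d-1)/2}$. Run Probe$(x,r,V,\Delta)$ on $\widetilde G$, and call its output $x'$. This costs $\lesssim r^{d-1}H^{-\lambda}$. Apply the stopping test of Algorithm 2 to $G$ at $x'$. If it does not stop, then $\widetilde G(x')>G(x_0)-2H$.

By (9), the function $y\mapsto8\widetilde G(y/4)$ with starting point $4x'$ is then a descent problem of height $160\Delta$. Solving it gives a point $x''$ with $\widetilde G(x'')\le\widetilde G(x')-20\Delta$.

Let $S=\{\widetilde G\le\widetilde G(x'')+5\Delta\}$. This set lies in the trap. With respect to $\widetilde G$, each of its points has gain at least $15\Delta-2cr>2\Delta$ from $x'$. Proposition 3 gives $\operatorname{Vol}(S)\le\xi V$, where $\mathbb E\xi\le1$.

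Let $\mathcal C$ be the connected component of $\{\widetilde G\le\widetilde G(x'')+\Delta\}$ containing $x''$. It is compact, and a minimizer $z$ of $\widetilde G$ on $\mathcal C$ is a local minimizer of $\widetilde G$. By (9), $\widetilde G(z)<G(x_0)-7H$.

*Searching the component.* Draw $o$ uniformly from $Q(x,r)$, and subdivide the cube $Q(o,2r)\supseteq Q(x,r)$ dyadically. Cubes of generation $k$ have side $b_k=2^{2-k}r$. Stop at the first generation whose side $w$ satisfies $dw^2\le\Delta$, and call its vertices *lattice points*.

Declare the root active. In each round, examine the children of the active cubes of the current generation. To examine a cube, estimate $\widetilde G(v)-\widetilde G(x'')$ within $\Delta$ at every lattice point $v$ on its boundary. Declare the cube active if it contains $x''$ or if one of these estimates is at most $3\Delta$. At the end, return the lattice point with the lowest estimate.

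A cube that meets $\mathcal C$ but does not contain $x''$ has a point of $\mathcal C$ on its boundary, by connectedness. By Proposition 2(i) and induction on the generation, every cube meeting $\mathcal C$ is active. In particular, a smallest cube containing $z$ is examined. The returned point thus has $\widetilde G\le\widetilde G(z)+3\Delta<G(x_0)-6H$. It lies in the trap and is a solution.

*Cost of the search.* A lattice point $v$ with estimate at most $3\Delta$ has $\widetilde G(v)\le\widetilde G(x'')+4\Delta$. By Proposition 2(ii), half of $Q(v,w/2)$ lies in $S$. These cubes have disjoint interiors.

Because of the random shift, a fixed point is within distance $w/2$ of a wall of generation $k\ge1$ with probability $O(w/b_k)$. The expected number of active cubes of generation $k$ is therefore
$$O\Big(1+\frac{V}{b_kw^{d-1}}\Big)\lesssim\frac r{b_k}.$$
Examining the children of one such cube costs $O((b_k/w)^{d-1}\Delta^{-2})\lesssim b_k^{d-1}H^{-\lambda}$. Summing over the $O(\log H)$ generations gives expected cost $\lesssim r^{d-1}H^{-\lambda}$. ∎
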